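\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Beta}{\mathrm{Beta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Reusing a Sample When the Prior Is Known: The Cost of Adaptivity in Bayesian Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many adaptively chosen statistical queries can be answered from $n$ samples when the analyst knows nothing that the answering mechanism does not know. The known limit of order $n^2$ relies on an analyst who knows the distribution, or on public-key cryptography. It was open whether a computationally unbounded mechanism with the correct prior can answer exponentially many queries. We show that it cannot: at fixed accuracy the limit is still $\Theta(n^2)$, even for a deterministic analyst whose strategy is public. More generally, answering $k$ queries in $r$ rounds to accuracy $\alpha$ takes $\Omega(r\alpha^{-2}\log(1+\alpha\sqrt{k}/r))$ samples. For $k\ge(r/\alpha)^3$ this proves that using a fresh sample in each round is optimal up to a constant, which improves on the known lower bounds even for analysts who know the distribution.
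\end{abstract}

\section{Introduction}\label{sec_intro}
A data set is seldom used only once. We estimate some expected values, look at the results, and let them decide what we estimate next. The later questions then depend on the data that must answer them.

Formally, a \emph{mechanism} holds $n$ independent samples from an unknown distribution $P$ on a domain $\X$. An \emph{analyst} asks $k$ queries $q:\X\to[0,1]$, each of which may depend on the earlier answers. Every answer should be within $\alpha$ of
\[
P(q)\equiv \E_{x\sim P}\,q(x)\enspace.
\]
For fixed $\alpha$, order $\log k$ samples suffice if the queries are chosen in advance. If they are chosen adaptively, order $\sqrt k$ samples are necessary \citep{HU14,SU15}.

This exponential gap is the central negative result on adaptive data analysis, but its proof has an unnatural feature. The analyst knows $P$, and uses this knowledge to encrypt queries and to work out which points are in the sample. Such an analyst has no need for the answers. \citet{Elder16a} therefore proposed a Bayesian model, in which $P$ is drawn from a prior that both parties know and the analyst has no other information. \citet{NST23} studied the closely related \emph{balanced} model and recovered the lower bound for efficient mechanisms, assuming public-key cryptography. The statistical question remained open:
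\begin{quote}
\emph{If the analyst has no private knowledge of $P$, can a computationally unbounded mechanism answer exponentially many adaptive queries, whatever the size of the domain?}
\end{quote}
There was some reason to expect a positive answer. Nissim et al.\ showed that a balanced attack with the structure of the known attacks yields a key-agreement protocol, and key agreement is impossible against an unbounded eavesdropper.

In this paper, we show that the answer is negative. We construct a conjugate prior and a deterministic analyst against which every mechanism needs $\Omega(\sqrt k/\alpha)$ samples. The analyst only compares candidates and keeps the one with the highest reported value. The same construction gives the optimal dependence on the number of rounds of adaptivity.

Two settings show why the question matters.

\paragraph{Shared Benchmarks}
Successive generations of models are compared on one test set, and the winners of each generation shape the next. The participants usually know no more about the distribution than the organizer. If the known lower bounds were only an effect of private knowledge, an organizer with a good statistical model could hope to use the test set almost indefinitely.

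\paragraph{Bayesian Inference after Selection}
A posterior distribution needs no correction when the quantity of interest is selected after seeing the data \citep{Dawid94}. For this reason, posterior means are a standard remedy for the optimistic bias of the selected alternative, often called the winner's curse \citep{SW06}. Our result concerns the precision of the posterior. Repeated selection can lead to queries on which the posterior is correct but too wide to be of use, and no choice of answers that is accurate along the way can avoid this.

\paragraph{Overview}
We first review earlier work and fix notation. Section~\ref{sec_cost} states the lower bound and its consequences. Section~\ref{sec_construction} gives the construction and the four lemmas behind the bound. Section~\ref{sec_examples} illustrates the construction on two familiar mechanisms, Section~\ref{sec_disc} discusses its scope, and Section~\ref{sec_conc} concludes. The proofs are collected in the appendix.

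\subsection{Related Work}
\citet{DFHPRR15} introduced the problem and connected it to differential privacy. \citet{BNSSSU16} showed that $\tilde O(\sqrt k/\alpha^2)$ samples suffice, and the mechanism of \citet{DK22} needs $O(\sqrt k)$ samples when the accuracy and the confidence are fixed. These guarantees hold for all analysts, so they also hold in our model.

For analysts who know $P$, \citet{HU14} gave an attack with about $n^3$ queries in about $n$ rounds, and \citet{SU15} reduced the number of queries to $O(n^2)$. The latter result gives the lower bound $\Omega(\sqrt k/\alpha)$; see \citet{GLL26} for recent work on the dependence on $\alpha$. For $r$ rounds and sufficiently many queries, the attack of \citet{LT24} gives a lower bound of order $\sqrt r\log k/(\alpha^2\log(1/\alpha))$.

For analysts who do not know $P$, \citet{Elder16a} showed that a large family of mechanisms, including noisy and rounded posterior means, needs about $k^{1/4}$ samples. For Dirichlet priors, the posterior mean attains the non-adaptive rate \citep{Elder16b}. The bound of \citet{NST23} applies to polynomial-time mechanisms. To our knowledge, no lower bound polynomial in $k$ was known for all mechanisms.

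Our proof uses several ideas from fingerprinting codes \citep{BS98,Tardos08}. Accumulating a score for each record, and silencing the records whose score is too large, comes from \citet{HU14} and \citet{SU15}. \citet{SU17} used Beta priors to prove lower bounds for private selection, and our identity \eqref{eq_identity} is a posterior form of their fingerprinting lemma. \citet{DSSUV15} showed that a tracing attack can center its scores with one reference sample instead of the true means. Our analyst has no reference sample either. The new steps are to make the mechanism report the center, and to build the silencing rule into the distribution in a way that reveals nothing about its parameters.

\subsection{Preliminaries}
An \emph{instance} consists of a finite domain $\X$, a prior on the distributions over $\X$, and an analyst. First $P$ is drawn from the prior, and then a sample $S=(x_1,\dots,x_n)$ of independent \emph{records} is drawn from $P$. The analyst asks at most $k$ queries in at most $r$ rounds. The queries in each round are a deterministic function of the answers in earlier rounds. Full adaptivity corresponds to $r=k$.

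The mechanism receives $S$. It knows the prior and the analyst's strategy, it may be randomized, and it has unlimited computational power. We call its answers \emph{$\alpha$-accurate} if each is within $\alpha$ of the corresponding $P(q)$. Let
\[
n_*(k,r,\alpha)
\]
be the smallest $n$ such that for every instance some mechanism gives $\alpha$-accurate answers with probability at least $2/3$. The probability is over $P$, $S$ and the mechanism's coins. These conventions favor the mechanism, so a lower bound on $n_*$ also holds in Elder's model, in the balanced model without computational restrictions, and in the standard model where the analyst may know $P$.

We write $[m]=\{1,\dots,m\}$. Besides textbook inequalities, the lower bound uses one published fact \citep{Elder16b,MA17}: if $\theta\sim\Beta(a,b)$, then for all real $\lambda$
\begin{equation}\label{eq_subgaussian}
\E\, e^{\lambda(\theta-\E\theta)}\le \exp\left(\frac{\lambda^2}{8(a+b)}\right)\enspace.
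\end{equation}

\section{The Cost of Adaptivity}\label{sec_cost}
Our main result covers every number of queries and every number of rounds greater than one.

\begin{theorem}\label{thm_main}
There is an absolute constant $c>0$ such that for all $k\ge1$, $r\ge2$ and $0<\alpha\le1/64$,
\[
n_*(k,r,\alpha)\ \ge\ c\,\frac{r}{\alpha^2}\,\ln\left(1+\frac{\alpha\sqrt k}{r}\right)\enspace.
\]
\end{theorem}

The bound has two regimes, which meet at $r=\alpha\sqrt k$.

\paragraph{The Number of Queries}
With many rounds, the number of queries determines the bound.

\begin{corollary}\label{cor_queries}
Let $0<\alpha\le1/64$. If $r\ge\max\{2,\alpha\sqrt k\}$, then $n_*(k,r,\alpha)\ge c\sqrt k/(2\alpha)$. For fixed $\alpha$,
\[
n_*(k,k,\alpha)=\Theta(\sqrt k)\enspace.
\]
\end{corollary}

This settles the question in the introduction. At fixed accuracy, giving the mechanism the true prior and the analyst's strategy, and taking all private knowledge from the analyst, changes the worst-case sample complexity by at most a constant factor.

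\paragraph{The Number of Rounds}
The simplest valid mechanism is \emph{sample splitting}, which uses a fresh part of $S$ in each round. With few rounds and many queries, it cannot be improved.

\begin{corollary}\label{cor_rounds}
If $r\ge2$, $0<\alpha\le1/64$ and $k\ge(r/\alpha)^3$, then
\[
n_*(k,r,\alpha)=\Theta\left(\frac{r\ln k}{\alpha^2}\right)\enspace,
\]
with absolute constants. The same rate holds in the standard model, and sample splitting attains it in both.
\end{corollary}

In this range, the corollary replaces the factor $\sqrt r/\log(1/\alpha)$ in the bound of \citet{LT24} by $r$.

\section{An Instance That Exhausts the Sample}\label{sec_construction}
The idea is as follows. The analyst holds many contests between binary features, and gives each record a score: the number of winning features it has. By the winner's curse, the records that were used to pick the winners score higher than the population. The analyst then asks where the scores of the population lie, and moves on to features that are only observed for records with such a score. An accurate reply keeps most of the population but discards the records that were used most.

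Fix $0<\alpha\le1/64$ and integers $R,K\ge1$ and $M\ge2^{32}$. There are $R$ stages, each with $K$ contests between $M$ features. Let
\[
N\equiv RK\enspace,\qquad L\equiv\sqrt N\enspace,\qquad \nu\equiv\frac{\ln M}{(64\alpha)^2}\enspace,\qquad V\equiv\{-3,-2,\dots,K+3\}\enspace.
\]

\subsection{The Analyst}
The \emph{outcome} of a stage is a pair $(w,v)\in[M]^K\times V$. A \emph{history} is a sequence of at most $R-1$ outcomes, possibly empty, and a \emph{path} is a sequence of $R$ outcomes. Since $K+7\le8^K$, the number of paths is at most
\begin{equation}\label{eq_paths}
(8M)^N\le M^{2N}\enspace.
\end{equation}
A record $x$ has one bit $x(h,t,u)$ for each history $h$, each contest $t\in[K]$ and each candidate $u\in[M]$. The domain $\X$ is the set of all such records.

Given outcomes $(w_1,v_1),(w_2,v_2),\dots$, let $h_j$ be the history formed by the first $j-1$ of them. The \emph{score} of $x$ and the \emph{reported center} after stage $j$ are
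\[
s_j(x)\equiv\sum_{l=1}^{j}\sum_{t=1}^{K}x\big(h_l,t,w_l(t)\big)
\qquad\mbox{and}\qquad
c_j\equiv L\sum_{l=1}^{j}v_l\enspace,
\]
with $s_0=c_0=0$. Stage $j$ takes two rounds.
\begin{enumerate}
\item For all $t\in[K]$ and $u\in[M]$, the analyst asks the query $x\mapsto x(h_j,t,u)$. For each $t$, the winner $w_j(t)$ is the $u$ with the highest answer.
\item For all $v\in V$, the analyst asks the query
\begin{equation}\label{eq_locate}
x\mapsto\ind\big\{\,|s_j(x)-c_{j-1}-vL|\le2L\,\big\}\enspace.
\end{equation}
This is one more contest, and its winner $v_j$ is the $v$ with the highest answer.
\end{enumerate}
Ties go to the smallest index. In total there are $2R$ rounds and $R(KM+K+7)\le2NM$ queries.

We call a path \emph{sound} for $P$ if, in each of its $R(K+1)$ contests, the expected value of the winner is within $2\alpha$ of the maximum expected value in that contest. Answers that are $\alpha$-accurate always produce a sound path.

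\subsection{The Prior}
A record $x$ is \emph{active} at a history with $j$ outcomes if
\[
|s_l(x)-c_l|\le4L\qquad\mbox{for all }l\in[j]\enspace.
\]
Every record is active at the empty history. Whether $x$ is active at $h$ depends only on $h$ and on the bits of $x$ at the proper prefixes of $h$.

Draw independent parameters $\theta(h,t,u)\sim\Beta(\nu,\nu)$. A record from $P=P_\theta$ is generated by drawing independent \emph{latent bits} $\xi(h,t,u)\sim\mathrm{Bernoulli}(\theta(h,t,u))$ and setting, in order of increasing length of $h$,
\begin{equation}\label{eq_record}
x(h,t,u)\equiv\xi(h,t,u)\,\ind\{x\mbox{ is active at }h\}\enspace.
\end{equation}

It is essential that the definition of activity does not involve $\theta$. If the window were centered at the true mean score, the pattern of zeros in a record would carry information about $\theta$, once for each of the exponentially many histories. The second round of each stage avoids this by letting the mechanism choose the center.

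The mechanism sees every bit of its records, including the bits for all possible future histories. It can therefore look ahead and try to steer the analyst to a convenient path. The next theorem allows for this, because it lets the mechanism choose the whole path at once.

\begin{theorem}\label{thm_path}
Suppose that
\begin{equation}\label{eq_n}
n\le2^{-27}\ln M\cdot\min\left\{\frac{\sqrt N}{\alpha},\frac{R}{\alpha^2}\right\}\enspace.
\end{equation}
Then for every randomized procedure that maps $S$ to a path, the path is sound for $P_\theta$ with probability at most $3M^{-\sqrt N/8192}$.
\end{theorem}

In particular, it does not help to withhold the numerical answers and announce only the winners. Theorem~\ref{thm_main} follows by choosing $R$, $K$ and $M$.

\subsection{The Accumulated Winner's Curse}
For a given path, write $\theta_{jt}\equiv\theta(h_j,t,w_j(t))$ for the parameter of a winner, and define the \emph{true center}
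\[
\mu_j\equiv\sum_{l=1}^{j}\sum_{t=1}^{K}\theta_{lt}\enspace,\qquad\mu_0\equiv0\enspace.
\]
On a sound path most of the population stays active, which has two consequences.

\begin{lemma}\label{lem_population}
For every $\theta$ and every path that is sound for $P_\theta$, and for all $j\in[R]$ and $t\in[K]$,
\[
|c_j-\mu_j|\le3L\qquad\mbox{and}\qquad\theta_{jt}\ge\max_u\theta(h_j,t,u)-3\alpha\enspace.
\]
\end{lemma}

Looking ahead does not allow the mechanism to avoid contests with good candidates.

\begin{lemma}\label{lem_candidates}
With probability at least $1-M^{-N}$, every path satisfies
\[
\sum_{j=1}^R\sum_{t=1}^K\Big(\max_u\theta(h_j,t,u)-\tfrac12\Big)\ge4\alpha N\enspace.
\]
\end{lemma}

We now turn to the sample. For a given path, let $J_i\in[R]$ be the largest $j$ such that $x_i$ is active at $h_j$. Define
\[
d_{ij}\equiv\sum_{t=1}^K\Big(x_i\big(h_j,t,w_j(t)\big)-\theta_{jt}\Big)
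\qquad\mbox{and}\qquad
D\equiv\sum_{i=1}^n\sum_{j=1}^{J_i}d_{ij}\enspace.
\]
Thus $D$ is the total amount by which the winners look better on the active records than they are. Picking good winners forces $D$ to be large, however they are picked.

\begin{lemma}\label{lem_curse}
For every randomized procedure that maps $S$ to a path, with probability at least $1-\exp\big(-2\nu^2\alpha^2N/(2\nu+n)\big)$ the chosen path satisfies
\[
D\ge2\nu\sum_{j=1}^R\sum_{t=1}^K\big(\theta_{jt}-\tfrac12\big)-\nu\alpha N\enspace.
\]
\end{lemma}

On the other hand, each record can contribute only a limited amount before it becomes inactive.

\begin{lemma}\label{lem_capacity}
With probability at least $1-M^{-N}$, every sound path satisfies
\[
D\le8n\sqrt N+N\sqrt{\frac{2n\ln M}{R}}\enspace.
\]
\end{lemma}

The first three lemmas give $D\ge\nu\alpha N$ when the chosen path is sound, and for small $n$ this contradicts the fourth. The two terms in Lemma~\ref{lem_capacity} produce the two regimes of Theorem~\ref{thm_main}. The first comes mainly from the width of the window. The second comes from the last stage in which a record is active, during which the mechanism can use it freely.

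\section{Concrete Illustrations}\label{sec_examples}
We describe informally how two familiar mechanisms behave on this instance. The proofs do not rely on these descriptions.

\subsection{The Posterior Mean}
Suppose each query is answered with its posterior mean. Each contest between features is then won by the feature that is most frequent among the active records. Each winner adds an amount of order $\nu\alpha$ to $D$, which the records share about equally. The scores in the sample therefore move away from the true center at a rate of order $\nu\alpha/n$ per contest, and leave the window when $N$ is much larger than $(n/(\nu\alpha))^2$.

The posterior accounts for this drift correctly, so in the second round of a stage the mechanism reports a center close to the true one. By doing so it makes its own records inactive. Once too few remain, the posterior of the next parameters is close to their prior, and the best candidates can no longer be identified.

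\subsection{Sample Splitting}
Suppose instead that each round uses a fresh block of order $\alpha^{-2}\ln k$ records. Unused records behave like the population, and most of them stay active. The block that picks the winners receives all the drift of its stage and, if $K$ is large, is lost at once.

One might try to save records by spreading the drift over more of them, or by concentrating it on a few that are given up. The first term in Lemma~\ref{lem_capacity} limits the gain from spreading, and the second limits the gain from concentrating. In the range of Corollary~\ref{cor_rounds}, each saves at most a constant factor.

\section{Discussion}\label{sec_disc}
Our result is consistent with the key-agreement theorem of \citet{NST23}. That theorem concerns attacks in which, roughly, the analyst ends up knowing the value of a query on which the mechanism errs. Our analyst never knows more than the mechanism, and need not know which answer is wrong.

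The lower bound also does not come from any difficulty in computing the posterior. The parameters remain independent and Beta distributed, and each is updated by counting.

\paragraph{Limitations}
Our records have $2^{O(k)}$ bits. One can read a record as the table that lists, for one test example, which of exponentially many models classify it correctly. Some growth of the domain is unavoidable, because $\tilde O(\sqrt{\log|\X|}\,\log k/\alpha^3)$ samples suffice against every analyst \citep{BNSSSU16}. We do not know whether records of polynomial length allow the same lower bound, and we do not obtain an efficient balanced attack from one-way functions. The bound is a worst case over priors, so particular priors can be much easier. We have not tried to optimize the constants.

\section{Conclusion}\label{sec_conc}
We showed that the cost of adaptivity does not depend on an analyst with private knowledge. Even with the correct prior and unlimited computation, $n$ samples support only $\Theta(n^2)$ adaptive queries at fixed accuracy in the worst case. When the queries arrive in a few large batches, using fresh data for each batch is optimal up to a constant. Both limits are reached by an analyst who only keeps the winners of a sequence of comparisons.

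\subsection*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_population}]
Fix $\theta$ and a sound path. In this proof the only randomness is a record $x\sim P_\theta$ with latent bits $\xi$. Let
\[
\tilde s_j\equiv\sum_{l=1}^j\sum_{t=1}^K\xi\big(h_l,t,w_l(t)\big)
\qquad\mbox{and}\qquad
T\equiv\Big\{\max_{j\in[R]}|\tilde s_j-\mu_j|\le L\Big\}\enspace.
\]
The $N$ bits in $\tilde s_R$ are independent and have variance at most $1/4$. By Kolmogorov's inequality, $\Pr(T)\ge1-N/(4L^2)=3/4$.

We prove $|c_j-\mu_j|\le3L$ by induction. It holds for $j=0$. Suppose it holds for all $l<j$, and suppose $T$ occurs. If $l<j$ and $x$ is active at $h_l$, then $x$ is active at $h_1,\dots,h_l$, so $s_l(x)=\tilde s_l$ and
\[
|s_l(x)-c_l|\le|\tilde s_l-\mu_l|+|\mu_l-c_l|\le4L\enspace.
\]
Hence $x$ is active at $h_{l+1}$. Since $x$ is active at $h_1$, we conclude that
\begin{equation}\label{eq_typical}
\mbox{on $T$, the record $x$ is active at $h_j$ and }|s_j(x)-\mu_j|\le L\enspace.
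\end{equation}
We have $0\le\mu_j-\mu_{j-1}\le K$, so $\mu_j-c_{j-1}\in[-3L,K+3L]$. Because $L\ge1$, some $v\in V$ satisfies $|c_{j-1}+vL-\mu_j|\le L$. By \eqref{eq_typical}, the query \eqref{eq_locate} for this $v$ equals one on $T$, so its mean is at least $3/4$. For any $v$ with $|c_{j-1}+vL-\mu_j|>3L$, the query equals zero on $T$, so its mean is at most $1/4$. Since $2\alpha<1/2$, such a $v$ cannot win on a sound path. Hence $|c_j-\mu_j|\le3L$, which completes the induction.

Let $\pi_j$ be the probability that $x$ is active at $h_j$. By \eqref{eq_typical}, $\pi_j\ge3/4$. Activity at $h_j$ is independent of $\xi(h_j,t,u)$, so the query $x\mapsto x(h_j,t,u)$ has mean $\pi_j\theta(h_j,t,u)$. Soundness gives $\max_u\theta(h_j,t,u)-\theta_{jt}\le2\alpha/\pi_j\le3\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_candidates}]
Let $\eta+\frac12\sim\Beta(\nu,\nu)$. We first bound $\rho\equiv\Pr(\eta\ge8\alpha)$ from below. The density of $\eta$ on $(-\frac12,\frac12)$ is $f(y)=f(0)(1-4y^2)^{\nu-1}$, which is largest at zero because $\nu\ge1$. The variance of $\eta$ is $1/(8\nu+4)$, so Chebyshev's inequality gives $\Pr(|\eta|\le1/(2\sqrt\nu))\ge1/2$. Therefore $f(0)\ge\sqrt\nu/2$.

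For $y\in[8\alpha,16\alpha]$ we have $4y^2\le1024\alpha^2\le1/4$. Using $1-z\ge e^{-2z}$ for $z\in[0,\frac12]$, we get
\[
f(y)\ge\frac{\sqrt\nu}{2}\,e^{-2048\alpha^2\nu}=\frac{\sqrt\nu}{2\sqrt M}\enspace.
\]
Since $\ln M\ge16$,
\[
\rho\ge\frac{4\alpha\sqrt\nu}{\sqrt M}=\frac{\sqrt{\ln M}}{16\sqrt M}\ge\frac1{4\sqrt M}\enspace.
\]

Let $\eta_*$ be the maximum of independent copies $\eta_1,\dots,\eta_M$ of $\eta$, and let $\lambda\equiv(\ln M)/\alpha$. By \eqref{eq_subgaussian}, $\E e^{-\lambda\eta}\le\exp(\lambda^2/(16\nu))=M^{256}$. If $\eta_*<8\alpha$, then $\eta_2,\dots,\eta_M$ are all below $8\alpha$, and always $e^{-\lambda\eta_*}\le e^{-\lambda\eta_1}$. Hence
\[
\E e^{-\lambda\eta_*}\le e^{-8\lambda\alpha}+M^{256}(1-\rho)^{M-1}\le M^{-8}+M^{256}e^{-\sqrt M/8}\le2M^{-8}\enspace,
\]
where the last step uses $\sqrt M/8\ge264\ln M$ for $M\ge2^{32}$.

For a fixed path, the sum in the lemma consists of $N$ independent copies of $\eta_*$. By Markov's inequality, it is below $4\alpha N$ with probability at most $(e^{4\lambda\alpha}\cdot2M^{-8})^N=(2M^{-4})^N$. By \eqref{eq_paths}, this happens for some path with probability at most $(2M^{-2})^N\le M^{-N}$.
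\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_curse}]
Apply the chain rule to \eqref{eq_record}, in order of increasing length of $h$. We find that $P_\theta(x)=0$ for all $\theta$ if $x$ has a nonzero bit at a history where it is inactive, and that otherwise
\[
P_\theta(x)=\prod_{h:\ x\text{ active at }h}\ \prod_{t,u}\theta(h,t,u)^{x(h,t,u)}\big(1-\theta(h,t,u)\big)^{1-x(h,t,u)}\enspace.
\]
The set of histories at which $x$ is active is a function of $x$ alone. Let $n_h$ be the number of records in $S$ that are active at $h$, and let $Y(h,t,u)\equiv\sum_ix_i(h,t,u)$. It follows that, given $S$, the parameters are independent and
\[
\theta(h,t,u)\sim\Beta\big(\nu+Y(h,t,u),\ \nu+n_h-Y(h,t,u)\big)\enspace.
\]

Condition on $S$ and on the coins of the procedure. This fixes the path. The coins are independent of $(\theta,S)$, so the posterior is unchanged. Write $n_j\equiv n_{h_j}$ and $Y_{jt}\equiv Y(h_j,t,w_j(t))$. The $N$ parameters $\theta_{jt}$ are conditionally independent, with means $\hat\theta_{jt}=(\nu+Y_{jt})/(2\nu+n_j)$. Rearranging this formula gives
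\begin{equation}\label{eq_identity}
Y_{jt}-n_j\theta_{jt}=2\nu\big(\theta_{jt}-\tfrac12\big)-(2\nu+n_j)(\theta_{jt}-\hat\theta_{jt})\enspace.
\end{equation}
Record $x_i$ is active at $h_j$ if and only if $j\le J_i$, and inactive records contribute nothing to $Y_{jt}$. Therefore the left side of \eqref{eq_identity} sums to $D$, and
\[
D=2\nu\sum_{j,t}\big(\theta_{jt}-\tfrac12\big)-G\enspace,\qquad\mbox{where }G\equiv\sum_{j,t}(2\nu+n_j)(\theta_{jt}-\hat\theta_{jt})\enspace.
\]
By \eqref{eq_subgaussian} and independence, the conditional expectation of $e^{\lambda G}$ is at most $\exp(\lambda^2N(2\nu+n)/8)$ for all $\lambda$. The Chernoff bound then gives $G>\nu\alpha N$ with conditional probability at most $\exp(-2\nu^2\alpha^2N/(2\nu+n))$. Averaging over $S$ and the coins proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_capacity}]
The case $n=0$ is trivial, so let $n\ge1$. Let $\xi_i$ be the latent bits of $x_i$. Fix $\theta$, a path, and a vector $(j_1,\dots,j_n)\in[R]^n$. The sum
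\begin{equation}\label{eq_overshoot}
\sum_{i=1}^n\sum_{t=1}^K\Big(\xi_i\big(h_{j_i},t,w_{j_i}(t)\big)-\theta_{j_it}\Big)
\end{equation}
consists of $nK$ independent centered Bernoulli variables. By Hoeffding's inequality, it exceeds
\[
y\equiv\sqrt{\tfrac12\,nK\,(3N\ln M+n\ln R)}
\]
with probability at most $M^{-3N}R^{-n}$. By \eqref{eq_paths} and a union bound, with probability at least $1-M^{-N}$ the sum \eqref{eq_overshoot} is at most $y$ for all paths and all vectors simultaneously. Assume this event.

Take any sound path. Record $x_i$ is active at $h_{J_i}$, so its bits there equal its latent bits. Choosing $j_i=J_i$ in \eqref{eq_overshoot} gives $\sum_id_{iJ_i}\le y$. Activity at $h_{J_i}$ and Lemma~\ref{lem_population} also give
\[
\sum_{j<J_i}d_{ij}=s_{J_i-1}(x_i)-\mu_{J_i-1}\le4L+3L=7\sqrt N\enspace.
\]
Hence $D\le7n\sqrt N+y$. Finally, $K=N/R$ and $\ln R\le R$ imply $y\le N\sqrt{2n\ln M/R}+n\sqrt N$.
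\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_path}]
Suppose that the events in Lemmas~\ref{lem_candidates}, \ref{lem_curse} and~\ref{lem_capacity} all occur, and that the chosen path is sound. Lemmas~\ref{lem_population} and~\ref{lem_candidates} give $\sum_{j,t}(\theta_{jt}-\frac12)\ge\alpha N$, so Lemma~\ref{lem_curse} gives
\[
\frac DN\ge\nu\alpha=2^{-12}\,\frac{\ln M}{\alpha}\enspace.
\]
However, Lemma~\ref{lem_capacity} and \eqref{eq_n} give
\[
\frac DN\le\frac{8n}{\sqrt N}+\sqrt{\frac{2n\ln M}{R}}\le\big(2^{-24}+2^{-13}\big)\frac{\ln M}{\alpha}\enspace,
\]
a contradiction. The path is therefore sound with probability at most
\[
2M^{-N}+\exp\left(-\frac{2\nu^2\alpha^2N}{2\nu+n}\right)\enspace.
\]
If $n\le2\nu$, the fraction is at least $\nu\alpha^2N/2=2^{-13}N\ln M$. Otherwise it is at least $\nu^2\alpha^2N/n$, which by \eqref{eq_n} is at least $8\sqrt N(\ln M)/\alpha$. In both cases it is at least $2^{-13}\sqrt N\ln M$, and the theorem follows.
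\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $z\equiv\alpha\sqrt k/r$ and $F\equiv r\alpha^{-2}\ln(1+z)$. Note that $F\le\sqrt k/\alpha$.

First let $k<2^{54}$. Take $\X=\{0,1\}$, let the mean be $\frac12-2\alpha$ or $\frac12+2\alpha$ with equal probability, and ask for the mean. An accurate answer identifies the distribution. The Kullback--Leibler divergence between the two distributions is at most $16\alpha^2/(\frac14-4\alpha^2)\le65\alpha^2$. By Pinsker's inequality, success with probability $2/3$ requires $n\ge1/(300\alpha^2)$. This is at least a constant times $F$, since $F\le2^{27}/\alpha$.

Now let $k\ge2^{54}$, and define
\[
B\equiv\min\left\{2^{-33}k,\ \frac{2^{20}r^2}{\alpha^2}\right\}\ge2^{21}\enspace,
\]
\[
R\equiv\min\{\lfloor r/2\rfloor,\lfloor B\rfloor\}\enspace,\qquad K\equiv\lfloor B/R\rfloor\enspace,\qquad M\equiv\lfloor k/(2B)\rfloor\enspace.
\]
Then $M\ge2^{32}$ and $2^{20}\le B/2\le N\le B$. The analyst uses $2R\le r$ rounds and at most $2NM\le k$ queries. The probability in Theorem~\ref{thm_path} is at most $3/16$, so $n_*(k,r,\alpha)$ exceeds the right side of \eqref{eq_n}.

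If $R=\lfloor r/2\rfloor$, then $r\le3R$ and $\sqrt N\le2^{10}r/\alpha\le2^{12}R/\alpha$. If $R=\lfloor B\rfloor$, then $N=R$ and the same inequality holds. Hence the minimum in \eqref{eq_n} is at least $2^{-12}\sqrt N/\alpha\ge2^{-13}\sqrt B/\alpha$, and
\[
n_*(k,r,\alpha)\ge2^{-40}\,\frac{\sqrt B\,\ln M}{\alpha}\enspace.
\]
If $B=2^{-33}k$, this is at least a constant times $\sqrt k/\alpha\ge F$. Otherwise $B=2^{20}r^2/\alpha^2$, and the bound equals $2^{-30}r\alpha^{-2}\ln M$. In that case $z^2=2^{20}k/B\le2^{21}(M+1)\le M^2$, so $\ln(1+z)\le2\ln M$ and the bound is at least $2^{-31}F$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_queries}]
Apply Theorem~\ref{thm_main} with $\ln(1+z)\ge z/2$ for $z\in[0,1]$. For the upper bound, \citet{DK22} give a mechanism that, for fixed accuracy and confidence, answers $k$ adaptive queries with $O(\sqrt k)$ samples for every distribution and every analyst.
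\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_rounds}]
If $k\ge(r/\alpha)^3$, then $\alpha\sqrt k/r\ge k^{1/6}$, so Theorem~\ref{thm_main} gives $n_*\ge cr\ln k/(6\alpha^2)$. Conversely, answer each round with averages over its own block of $\lceil\ln(6k)/(2\alpha^2)\rceil$ records. For every $P$ and every analyst, each query is independent of the block that answers it. By Hoeffding's inequality, each of the at most $k$ answers is inaccurate with probability at most $1/(3k)$.
\end{proof}

\end{document}
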